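\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}

\title{\LARGE \bf Minimum-Volume Invariant Level-Sets for Tube MPC: Hardness of Gain Synthesis and a Sharp Threshold under Two-Scale Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the cross-section of an ellipsoidal tube is designed together with its feedback gain, the trace is usually minimized in place of the volume. We ask how well the volume itself can be minimized in polynomial time. Let $\nu$ be the volume of the cross-section divided by that of the one-step disturbance set. For plants with $n$ states and one uncertainty block, we show that the least $\log\nu$ is NP-hard to approximate within $c\log n$ for some $c>0$. This remains true for convex cross-sections and nonlinear feedback. We then treat controllable plants with disturbance matrix $[E\ \ \epsilon I]$, without the constraint on the uncertainty output. For these, a polynomial-time synthesis attains the square of the $\nu$ of any competing design, up to a factor that depends on the plant and on the competitor's contraction rate but not on $\epsilon$. No smaller exponent is attainable unless $\mathrm{P}=\mathrm{NP}$. On the same class, trace minimization can have exponent $n/2$.
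\end{abstract}

\section{INTRODUCTION}

Tube model predictive control (MPC) confines the state of an uncertain plant to a set around a nominal trajectory \cite{mayne}. The constraints are tightened by this set, so the ancillary gain should make it small. Ellipsoids are a common choice because their invariance is a matrix inequality \cite{boyd}.

Massera, Terra and Wolf \cite{massera} build such tubes for norm-bounded multiplicative uncertainty from robust positive invariant (RPI) level-sets. Their Theorem 2 minimizes the volume for a given gain. Their Theorem 3 also optimizes the gain, but uses the trace, since the log-volume is concave in the synthesis variables. Nazin et al. \cite{nazin} likewise use the trace, and Dinh et al. \cite{dinh} certify its global minimum. These works do not determine whether another parameterization would make the volume tractable.

Several hardness results are close to this question. Olshevsky \cite{olshevsky} derived a logarithmic barrier for sparse actuator selection from the hitting set problem. Villanueva and Houska \cite{villanueva} showed that verifying control invariance of a given H-polytope is coNP-complete. L\"ofberg \cite{lofberg}, Ahmadi et al. \cite{ahmadi}, and Barkai and Shames \cite{barkai} proved that static output feedback stabilization is NP-hard, and Liu \cite{liu} did so for one input. Our problem differs in that the whole state is measured and the gain is unstructured.

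The log-determinant is a familiar proxy for rank \cite{fazel}. The rank version of our problem is the minimal dynamic cover problem of Wonham and Morse \cite{morse} with a stability requirement added. We know of no earlier constant-factor algorithm for it.

In this paper, we measure a design by its normalized volume $\nu\ge1$ and obtain three results:
\begin{enumerate}
\item For general plants, the least $\log\nu$ is NP-hard to approximate within $c\log n$. Unless $\mathrm{P}=\mathrm{NP}$, no efficient method therefore guarantees any fixed power of the optimum.
\item For controllable plants with disturbance matrix $[E\ \ \epsilon I]$ and no constraint on the uncertainty output, the second power is attainable in polynomial time. The guarantee has a prefactor that is independent of $\epsilon$, but depends on the plant and on the competitor's contraction rate.
\item In that setting, every power below two is NP-hard to attain. With a single control input, approximating the volume within $2^{q(n)}$ is still NP-hard for every polynomial $q$.
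\end{enumerate}
The last two results also give the exact approximation threshold for the excess dimension of a stable dynamic cover of a controllable plant.

Section \ref{sec_pre} states the problem. Section \ref{sec_gen} treats general plants. Section \ref{sec_alg} develops the synthesis, and Section \ref{sec_opt} proves that its exponent is optimal. Section \ref{sec_ex} compares it with the trace, and Section \ref{sec_con} concludes.

\section{PRELIMINARY RESULTS}
\label{sec_pre}

The plant has one uncertainty block:
\begin{equation*}
\begin{aligned}
x_{t+1}&=Ax_t+Bu_t+B^ww_t,\qquad x_t\in\mathbb R^n,\\
w_t&=\Delta_t(C_yx_t+D_yu_t),\qquad \|\Delta_t\|_2\le1 .
\end{aligned}
\end{equation*}
We write $F=A-BK$, $W=B^wB^{wT}$ and $\|p\|_X^2=p^*Xp$. The Euclidean unit ball is $\mathbb B$, and $e_i$ are the coordinate vectors.

\begin{assumption}
The data are rational and encoded in binary, and $W\succ0$.
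\end{assumption}

\subsection{Level-Set Synthesis}

\begin{definition}
A \emph{design} is a triple $(K,X,a)$ with $X\succ0$, $0<a<1$ and
\begin{equation}
X\succeq a^{-1}FXF^T+(1-a)^{-1}W .
\label{eq_design}
\end{equation}
It is \emph{admissible} if, in addition,
\begin{equation}
(C_y-D_yK)X(C_y-D_yK)^T\preceq I .
\label{eq_output}
\end{equation}
Its normalized volume is $\nu(X)=(\det X/\det W)^{1/2}$. The infimum of $\nu$ over all designs is $\nu_*$.
\end{definition}

By Schur complements, \eqref{eq_design} and \eqref{eq_output} are the constraints of \cite[Theorem 3]{massera} for one block. They make $\{x: x^TX^{-1}x\le\sigma^2\}$ an RPI level-set. The number $\nu(X)$ is its volume at $\sigma=1$ divided by the volume of $B^w\mathbb B$. It does not depend on the coordinates.

Our lower bounds use only the weaker inequality
\begin{equation}
X\succeq a^{-1}FXF^T+W,\qquad X\succ0,\quad 0<a\le1 .
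\label{eq_weak}
\end{equation}
Every design satisfies \eqref{eq_weak}, both with its own $a$ and with $a=1$.

\begin{remark}
The hardness results also hold for admissible designs. Every design exhibited in the reductions satisfies $X\preceq2^qI$ for a polynomially bounded $q$, as does some design with $K=0$. Taking $D_y=0$ and $C_y=2^{-q}I$ makes them admissible.
\end{remark}

\subsection{The Trace Surrogate}

\begin{lemma}
\label{lem_trace}
Let $\hat X$ minimize $\tr(W^{-1}X)$ over some set of designs. Then $\nu(\hat X)\le\nu(X)^n$ for every design in that set.
\end{lemma}
\begin{proof}
All eigenvalues of $W^{-1}X$ are at least one. Hence
$\nu(\hat X)^{2/n}\le\tr(W^{-1}\hat X)/n\le\lambda_{\max}(W^{-1}X)\le\nu(X)^2$.
\end{proof}

\subsection{Convex Sets and Nonlinear Feedback}

\begin{lemma}
\label{lem_convex}
Let $\mathcal R$ be nonempty, compact and convex. Suppose that each $x\in\mathcal R$ has an input $u$ with $Ax+Bu+B^w\mathbb B\subseteq\mathcal R$. Then some $K,X$ satisfy \eqref{eq_weak} with $a=1$ and
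\[
\nu(X)\le n^{3n/2}\,\mathrm{vol}(\mathcal R)/\mathrm{vol}(B^w\mathbb B).
\]
\end{lemma}
\begin{proof}
The set $\mathcal R_s=(\mathcal R-\mathcal R)/2$ has the same invariance property. By John's theorem, $\mathcal R_s\subseteq n\mathcal E$ for a centered ellipsoid $\mathcal E$ of volume at most $\mathrm{vol}(\mathcal R)$.

Start at $x_0=0$ and apply independent disturbances, uniform on the points $\pm W^{1/2}e_i$. Keep the state in $\mathcal R_s$ with bounded inputs. A limit point $\Sigma$ of the time-averaged second moments of $(x_t,u_t)$ satisfies
\[
\Sigma_{xx}=[A\ B]\,\Sigma\,[A\ B]^T+W/n .
\]
Put $K=-\Sigma_{ux}\Sigma_{xx}^{-1}$ and $X=n\Sigma_{xx}$. The Schur complement of $\Sigma\succeq0$ gives \eqref{eq_weak}. Since $x_t\in n\mathcal E$, the ellipsoid of $X$ lies in $n^{3/2}\mathcal E$.
\end{proof}

\section{HARDNESS FOR GENERAL PLANTS}
\label{sec_gen}

Let $T_1,\dots,T_m$ be nonempty subsets of $\{1,\dots,m\}$. Let $\tau$ be the least size of a set that meets all of them. For some $c_0>0$, it is NP-hard to approximate $\tau$ within $c_0\log m$ \cite{raz}. Unused elements and repeated sets let us take both counts equal to $m$, and $m$ large.

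We construct a plant in which every independent actuator direction in use costs a large factor in volume. Avoiding all actuators of $T_j$ costs even more, through the response in the $j$-th of $m$ frequency bands.

\subsection{The Plant}

Throughout the paper, $z$ denotes the unit \emph{delay}. Set
\[
h=m^6,\quad M=18m^2h,\quad N=m^{14},\quad \lambda=m^{17},
\]
and $\delta=2^{-h}$, $\epsilon=2^{-\lambda}$. Define the filters
\[
\phi_j(z)=\Big(z^2-\tfrac19\big(1-\tfrac jm z+z^2\big)^2\Big)^M .
\]
For $z=e^{i\omega}$ and $s=2\cos\omega$, we have $|\phi_j|=(1-(s-j/m)^2/9)^M\le1$. In particular, all coefficients of $\phi_j$ have modulus at most one.

For $j\ne l$, we have $(s-j/m)^2+(s-l/m)^2\ge1/(2m^2)$, and so
\begin{equation}
|\phi_j\phi_l|\le e^{-h}\le\delta\quad\text{on }|z|=1 .
\label{eq_cross}
\end{equation}
The band $|s-j/m|\le1/(8m)$ has normalized measure at least $1/(26m)$ on the circle. On this band,
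\begin{equation}
|\phi_j|\ge e^{-h/16}\ge\delta^{1/10}.
\label{eq_band}
\end{equation}

The state consists of the following shift registers.
\begin{itemize}
\item One register of length $8M+2$ has no input. Its first cell is $\xi$.
\item For each $i\le m$, a register of length $4M+1$ is fed by the control $u_i$. Its first cell is $v_i$.
\item Each of the at most $m^2$ signals
\[
\eta_{ji}=\phi_jv_i\ \ (i\notin T_j),\qquad
\eta_{j0}=\phi_j\sum_iv_i-z\phi_j^2\xi
\]
feeds its own \emph{long} register, of length $N$. The filters are evaluated by reading delayed values from the short registers.
\end{itemize}
The matrix $B^w$ is diagonal. Its entry is $1$ at $\xi$, $\epsilon$ at each $v_i$, and $\delta$ at all other cells.

The matrix $A$ is nilpotent. There are $n_0=O(m^9)$ short cells and $n=O(m^{16})$ cells in total. The data have polynomial length.

\subsection{Volume Estimates}

\begin{lemma}
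\label{lem_hit_up}
Some design has $\log_2\nu\le\tau\lambda+o(\lambda)$.
\end{lemma}
\begin{proof}
Choose $i(j)\in T_j$ from a smallest hitting set. Apply the static feedback $u=\sum_j(\phi_j\xi)e_{i(j)}$. The closed loop is feedforward, so $F$ is nilpotent. Take $a=1-1/n$ and
\[
X=n\sum_{t<n}a^{-t}F^tW(F^t)^T\preceq 3n\sum_{t<n}F^tW(F^t)^T .
\]
This satisfies \eqref{eq_design} with equality.

Every signal path crosses at most two filter stages. Hence all cell-to-cell impulse responses have norm $n^{O(1)}$. The response of any $\eta_{ji}$ or $\eta_{j0}$ to an impulse at $\xi$ is a sum of terms $z\phi_j\phi_l$ with $l\neq j$. By \eqref{eq_cross}, its $\ell_2$ norm is at most $m\delta$.

It follows that $X_{kk}/W_{kk}$ is at most $n^{O(1)}$ for long cells and for unused actuators $v_i$. It is at most $n^{O(1)}\epsilon^{-2}$ for the $\tau$ actuators in use, and at most $n^{O(1)}\delta^{-2}$ for the other short cells. Hadamard's inequality gives $\log_2\nu\le\tau\lambda+n_0h+O(n\log n)$.
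\end{proof}

\begin{lemma}
\label{lem_hit_low}
If $K,X$ satisfy \eqref{eq_weak} with $a=1$, then $\log_2\nu(X)\ge\tau(\lambda-h)$.
\end{lemma}
\begin{proof}
The matrix $F$ is Schur stable. Let $x_t$ be the free closed-loop response starting from the coordinate vector of $\xi$. Then $X\succeq W+\sum_{t\ge1}x_tx_t^T$. Since $X\succeq W$, eigenvalue interlacing gives
\begin{equation}
\nu(X)^2\ge\det(Q^TXQ)/\det(Q^TWQ)
\label{eq_interlace}
\end{equation}
for every $Q$ of full column rank.

Let $\Gamma$ be the Gram matrix in $\ell_2$ of the signals $v_1,\dots,v_m$ along this response. Choose an index set $I$ that maximizes $\delta^{-2|I|}\det\Gamma_I$, where the empty set has value one.

Suppose first that $I$ meets every $T_j$. Apply \eqref{eq_interlace} to the cells $v_i$, $i\in I$. This gives $\nu\ge(\delta/\epsilon)^{|I|}\ge(\delta/\epsilon)^\tau$, as claimed.

Suppose instead that $I\cap T_j=\emptyset$. Project each $v_i$ orthogonally onto the span of the $v_l$, $l\in I$. The residual has norm at most $\delta$, since otherwise adding $i$ would improve $I$. Each coefficient has modulus at most one, since otherwise an exchange would improve $I$. Summing over $i$ yields
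\[
\sum_iv_i=\sum_{l\in I}c_lv_l+g,\qquad |c_l|\le m,\quad\|g\|_2\le m\delta .
\]
All signals $\eta_{jl}$ with $l\in I$ are present in the plant, and
\[
\eta:=\eta_{j0}-\sum_{l\in I}c_l\eta_{jl}=\phi_jg-z\phi_j^2 .
\]
By Chebyshev's inequality, $|g|\le\delta^{1/5}/2$ outside a subset of the circle of measure $4m^2\delta^{8/5}$. Thus \eqref{eq_band} gives $|\eta|\ge\delta^{1/5}/2$ on a set of measure at least $1/(52m)$.

Let the $N$ columns of $Q$ form this combination at each position of the long registers. They are orthogonal and have a common norm of at most $m^2$. By \eqref{eq_interlace}, $\nu^2$ is at least the $N\times N$ Toeplitz determinant with symbol
\[
f=1+|\eta|^2/(m^4\delta^2).
\]
By Szeg\H{o}'s inequality \cite{szego}, this determinant is at least the $N$-th power of the geometric mean of $f$. We have $f\ge1$ everywhere, and $f\ge1/\delta$ on the set above. Therefore $\log_2\nu\ge Nh/(104m)\ge m\lambda\ge\tau\lambda$.
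\end{proof}

\begin{theorem}
\label{the_general}
There is $c>0$ such that approximating $\log\nu_*$ within a factor $c\log n$ is NP-hard, even for nilpotent $A$ and diagonal $B^w$. The same holds for the least normalized log-volume of the sets $\mathcal R$ in Lemma \ref{lem_convex}.
\end{theorem}
\begin{proof}
By Lemmas \ref{lem_convex}--\ref{lem_hit_low}, both quantities equal $(\tau+o(1))\lambda$ in base two. Also, $\log n=O(\log m)$.
\end{proof}

\section{SYNTHESIS UNDER TWO-SCALE UNCERTAINTY}
\label{sec_alg}

Parametric uncertainty often acts in fewer than $n$ directions, as in the example of \cite{massera}. Adding a small isotropic channel makes the volume problem well posed.

\begin{assumption}
\label{ass_two}
The pair $(A,B)$ is controllable, and $B^w=[E\ \ \epsilon I]$ with $0<\epsilon\le1$.
\end{assumption}

Let $L$ be the encoding length of $(A,B,E)$. We write $f\lesssim g$ if $f\le2^{q(L)}g$ for a universal polynomial $q$. Such bounds are uniform in $\epsilon$.

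Put $\mathcal P=(\im E)^\perp$. A rational positive semidefinite matrix of polynomial length has all its nonzero eigenvalues between $2^{-q(L)}$ and $2^{q(L)}$. In particular,
\begin{equation}
\epsilon^{2\dim\mathcal P}\lesssim\det W\lesssim\epsilon^{2\dim\mathcal P}.
\label{eq_detW}
\end{equation}

\begin{lemma}
\label{lem_gain}
Let $K$ be a stabilizing rational gain of length polynomial in $L$. Let the subspace $\mathcal V$ be orthogonal to $\im F^tE$ for all $t\ge0$. Then one can compute in polynomial time a design $(K,X,a)$ with $1-a\gtrsim1$, $\|X\|\lesssim 1$ and
\[
\nu(X)\lesssim\epsilon^{\dim\mathcal V-\dim\mathcal P}.
\]
\end{lemma}
\begin{proof}
Solve $Y=FYF^T+I$. The solution has polynomial length. Put $a=1-1/(2\tr Y)$. Then $FYF^T\preceq a^2Y$, and so $F^t(F^t)^T\preceq a^{2t}Y$.

Solve \eqref{eq_design} with equality. The solution is $X=X_1+\epsilon^2X_2$, where $X_1$ and $X_2$ are the weighted Gramians of $E$ and $I$. Both have norm $\lesssim1$, and $X_1$ vanishes on $\mathcal V$. Hadamard's inequality in a basis adapted to $\mathcal V$ gives $\det X\lesssim\epsilon^{2\dim\mathcal V}$. Now use \eqref{eq_detW}.
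\end{proof}

\subsection{A Lower Bound on the Volume}

Delete redundant inputs and put $(A,B)$ in Brunovsky form \cite{wonham}. This takes polynomial time. It changes the isotropic term of $W$ only by factors absorbed in $\lesssim$. The plant now consists of shift registers of lengths $\ell_1\ge\dots\ge\ell_m$, each fed by one input.

Identify a linear functional $p$ of the state with the polynomial vector
\[
p(z)=B^T(I-zA^T)^{-1}p .
\]
Its $i$-th component is an arbitrary polynomial of degree less than $\ell_i$. Let $H_k$ be the space of functionals whose $i$-th component has degree at most $\ell_i-k$ for all $i$. Only the first $m_k=\#\{i:\ell_i\ge k\}$ components can then be nonzero.

Let $S:H_2\to H_1$ be multiplication by $z$. Then
\begin{equation}
A^TSp=p,\qquad B^TSp=0,\qquad F^TSp=p .
\label{eq_shift}
\end{equation}
For $1\le k\le\ell_1$, define a quadratic form on $H_k$ and a subspace of $H_k$ by
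\begin{align*}
p^TG_kp&=\textstyle\sum_{j<k}\|S^jp\|_W^2,\\
\mathcal Q_k&=\{p\in H_k:\ p,Sp,\dots,S^{k-1}p\in\mathcal P\}.
\end{align*}

The next proof adapts the classical argument that locates the zeros of orthogonal polynomials on the circle \cite{szego}.

\begin{lemma}
\label{lem_layers}
Suppose that \eqref{eq_weak} holds. Then there are matrices $P_k$, each with $m_k$ columns in $H_k$, such that
\begin{align}
\det X&\ge\textstyle\prod_k\det(P_k^TG_kP_k),\label{eq_layers}\\
|\det P_k(z)|&\ge(1-\sqrt a\,|z|)^n\qquad(|z|\le1).\label{eq_zero}
\end{align}
Here $P_k(z)$ is the associated $m_k\times m_k$ polynomial matrix.
\end{lemma}
\begin{proof}
Give $H_k$ the inner product with norm $|p|=\|S^{k-1}p\|_X$. Choose $P_k$ with $P_k(0)=I$ and with columns orthogonal to $\{p\in H_k:p(0)=0\}$. The blocks $S^{k-1}P_k$ are mutually $X$-orthogonal and form a unitriangular basis. Hence $\det X$ is the product of their Gram determinants.

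By \eqref{eq_weak} and \eqref{eq_shift},
\[
\|Sp\|_X^2\ge a^{-1}\|p\|_X^2+\|Sp\|_W^2 .
\]
Iterating this and using $X\succeq W$ gives $|p|^2\ge p^TG_kp$. This proves \eqref{eq_layers}.

Let $\det P_k(z_0)=0$. Some nonzero complex combination $p$ of the columns vanishes at $z_0$. Thus $p=Sq-z_0q$ with $q\neq0$ and $Sq\in H_k$. Since $p$ is orthogonal to $Sq$,
\[
|z_0|^2|q|^2=|Sq|^2+|p|^2\ge a^{-1}|q|^2 .
\]
So all zeros of $\det P_k$ have modulus at least $a^{-1/2}$. This polynomial has degree at most $n$ and equals one at the origin, which proves \eqref{eq_zero}.
\end{proof}

\begin{definition}
Let $\rho_k(z)$ be the dimension of the complex span of $\{p(z):p\in\mathcal Q_k\}$. Define
\[
\rho_k=\min_{|z|\le1}\rho_k(z),\qquad \chi=\dim\mathcal P-\sum_k\rho_k .
\]
\end{definition}

\begin{lemma}
\label{lem_lower}
For $|z|\le1$, the matrices of Lemma \ref{lem_layers} satisfy
\begin{equation}
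\det(P_k^TG_kP_k)\gtrsim(1-\sqrt a\,|z|)^{2n}\epsilon^{2\rho_k(z)} .
\label{eq_onelayer}
\end{equation}
Consequently, every design has $\nu(X)\gtrsim(1-a)^{n^2}\epsilon^{-\chi}$.
\end{lemma}
\begin{proof}
Let $Z:H_k\to\mathbb C^{m_k}$ be evaluation at $z$, so that $ZZ^*\preceq nI$. Let $\Pi$ be the orthogonal projector onto $\mathcal Q_k$.

The part of $G_k$ that comes from $E$ is a rational form with kernel $\mathcal Q_k$. Hence $G_k^{-1}\preceq C(I+\epsilon^{-2}\Pi)$ with $C\lesssim1$. The matrix $Z\Pi Z^*$ has rank $\rho_k(z)$. Therefore $\det(ZG_k^{-1}Z^*)\lesssim\epsilon^{-2\rho_k(z)}$.

The Cauchy--Binet formula and the Cauchy--Schwarz inequality give
\[
|\det(ZP_k)|^2\le\det(P_k^TG_kP_k)\det(ZG_k^{-1}Z^*).
\]
With \eqref{eq_zero}, this proves \eqref{eq_onelayer}. For the last claim, choose a minimizing $z$ separately for each $k$. Then use \eqref{eq_detW}, \eqref{eq_layers} and $1-\sqrt a\ge(1-a)/2$.
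\end{proof}

\subsection{Construction of the Gain}

We construct two subspaces of $\mathcal P$, each of codimension $\chi$. Either can be decoupled from $E$, though possibly not by a stabilizing gain. We arrange that their obstructions to stability occur at different points, and then decouple their intersection.

The Smith form of a matrix over $\mathbb Q[z]$ and its multipliers can be computed in polynomial time \cite{villard}. The Schur--Cohn test decides in polynomial time whether a rational polynomial vanishes somewhere in the closed unit disc. These two tools compute the $\rho_k$ and perform all rank tests below.

\begin{lemma}
\label{lem_decouple}
Let $\mathcal V$ be a rational subspace of polynomial length. Suppose that, for each column $e$ of $E$ and each $|z_0|\le1$, the equations
\begin{equation}
p^T(I-zA)^{-1}\big(e+zBu(z)\big)=0\qquad(p\in\mathcal V)
\label{eq_decouple}
\end{equation}
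have a solution $u\in\mathbb Q(z)^m$ with no pole at $z_0$. Then a gain satisfying the hypotheses of Lemma \ref{lem_gain} can be computed in polynomial time.
\end{lemma}
\begin{proof}
Since $A$ is nilpotent, \eqref{eq_decouple} is a linear system with polynomial coefficients. Diagonalize it by its Smith form and set the free unknowns to zero. The resulting solution has a pole only where every solution has one. It thus has no pole in the closed unit disc, and defines a decaying trajectory from $e$ inside $\mathcal V^\perp$.

Let $V\subseteq\mathcal V^\perp$ be the span of these trajectories. It is spanned by polynomially many initial terms, because they obey recurrences of polynomial order. Each point of $V$ starts a decaying trajectory in $V$. So $V$ is controlled invariant, and the system restricted to $V$ is stabilizable.

We finish as in \cite{wonham}. Choose a feedback that leaves $V$ invariant. Move the controllable poles of the restriction to zero. Do the same for the quotient by $V$, which is controllable. These steps use only rational linear algebra. The resulting $F$ is stable, and $\im F^tE\subseteq V$ for all $t$.
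\end{proof}

\begin{theorem}
\label{the_alg}
Under Assumption \ref{ass_two}, one can compute in polynomial time a design $(\hat K,\hat X,\hat a)$, with $\hat K$ independent of $\epsilon$, such that
\[
\nu(\hat X)\lesssim\epsilon^{-2\chi}\lesssim(1-a)^{-2n^2}\nu(X)^2
\]
for every design $(K,X,a)$. Constraint \eqref{eq_output} is not imposed.
\end{theorem}
\begin{proof}
The spaces $\mathcal Q_k$ decrease with $k$, and so do the numbers $\rho_k$. For $i\le\rho_1$, put $k_i=\max\{k:\rho_k\ge i\}$. Then $\sum_ik_i=\sum_k\rho_k$.

\emph{Step 1: selecting a family.} Let $\mathcal Z$ be a set of at most $n$ points of the closed unit disc. We can choose $p_i\in\mathcal Q_{k_i}$, $i\le\rho_1$, whose values are linearly independent at every point of $\mathcal Z$.

Indeed, suppose that $p_1,\dots,p_{i-1}$ have been chosen. Take a rational basis $q_0,q_1,\dots$ of $\mathcal Q_{k_i}$ and try $p_i=\sum_l\theta^lq_l$. Since $\rho_{k_i}(z)\ge i$, each $z\in\mathcal Z$ excludes fewer than $n$ values of $\theta$. Some $\theta\in\{1,\dots,n^2\}$ therefore works.

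\emph{Step 2: two families.} Apply Step 1 with $\mathcal Z=\{0\}$ to obtain $(p_i)$. This family has a nonzero maximal minor, of degree less than $n$. It is thus dependent at fewer than $n$ points.

Apply Step 1 again to the origin together with those points that lie in the closed disc. Call the result $(p_i')$. Each trial is tested by applying the Schur--Cohn test to the greatest common divisor of two determinantal divisors. At every point of the closed disc, at least one of the two families is independent.

Define
\[
\mathcal U=\mathrm{span}\{S^jp_i:\ i\le\rho_1,\ j<k_i\}\subseteq\mathcal P,
\]
and define $\mathcal U'$ likewise. Each family is independent over $\mathbb R(z)$. Hence both spaces have dimension $\sum_ik_i=\dim\mathcal P-\chi$. Their intersection $\mathcal V$ has dimension at least $\dim\mathcal P-2\chi$.

\emph{Step 3: decoupling.} Fix a column $e$ of $E$ and a point $|z_0|\le1$. Suppose, by symmetry, that the $p_i(z_0)$ are independent. Since $p_i^Te=0$, equation \eqref{eq_decouple} for $p_i$ reads
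\[
p_i(z)^Tu(z)=-p_i^TA(I-zA)^{-1}e .
\]
The right side is a polynomial. Cramer's rule gives a solution with no pole at $z_0$.

For this solution, $x=(I-zA)^{-1}(e+zBu)$ satisfies $x=e+z(Ax+Bu)$. By \eqref{eq_shift} and $S^jp_i\in\mathcal P$,
\[
(S^jp_i)^Tx=z\,(S^{j-1}p_i)^Tx\qquad(1\le j<k_i).
\]
So \eqref{eq_decouple} holds on all of $\mathcal U$, and hence on $\mathcal V$.

Lemmas \ref{lem_decouple} and \ref{lem_gain} now give the first inequality. Lemma \ref{lem_lower} gives the second.
\end{proof}

\begin{remark}
The hidden factor is exponential in a polynomial of $L$. Theorem \ref{the_alg} is therefore a statement about the growth of the volume for small $\epsilon$. It does not conflict with Theorem \ref{the_general}.
\end{remark}

\section{OPTIMALITY OF THE EXPONENT TWO}
\label{sec_opt}

\subsection{A Family of Polynomials}

Finding a stable polynomial in an affine family is known to be NP-hard \cite{liu}. We need a particular form of the family and an explicit margin, so we include a proof.

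We reduce from positive one-in-three satisfiability, which is NP-complete \cite{garey}. It asks for $t_1,\dots,t_{m-1}\in\{0,1\}$ that satisfy given equations $t_i+t_k+t_l=1$.

\begin{lemma}
\label{lem_poly}
From such an instance one can compute, in polynomial time, polynomials $b_i,d_i\in\mathbb Q[z]$, $i\le m$, and an inverse-polynomial $\gamma>0$, as follows. Each $b_i/d_i$ has at least two finite poles. For $t\in\mathbb R^{m+1}$, put
\[
f_t=d_1\cdots d_m\Big(t_0+\sum_it_ib_i/d_i\Big).
\]
\begin{enumerate}
\item If the instance is satisfiable, some Boolean $t$ with $t_0=1$ makes $f_t$ zero-free on $|z|\le1$.
\item Otherwise, every $f_t$ has a zero in $|z|\le1-\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{A binary pencil.} Let $q_0=(y^2+1)^3$ and $q_1=(y^2+4)^3$. Put $r=q_1-q_0$ and $q_\beta=q_0+\beta r$. Let $\mathcal K$ be the compact set of real pairs $(t_0,\tau)$ with
\[
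\tfrac12\le\max(|t_0|,|\tau|)\le8,\quad
\min(|\tau|,|\tau-t_0|)\ge\tfrac{|t_0|}{10}.
\]
On $\mathcal K$ we have $\tau\notin\{0,t_0\}$. Choose a nonreal cube root $u$ of $\tau/(\tau-t_0)$. Then $t_0q_0+\tau r$ vanishes when $y^2=(4u-1)/(1-u)$. This number is nonreal, so one such $y$ has positive real part.

By Rouch\'e's theorem and compactness, there are absolute constants $R\ge4$, $\theta>0$ and a rational $\sigma\in(0,1)$ with the following properties. Let $g$ be holomorphic on $|y|\le R$.
\begin{itemize}
\item[(a)] If $|g-t_0q_0-\tau r|\le\theta$ there for some $(t_0,\tau)\in\mathcal K$, then $g$ has a zero there with $\mathrm{Re}\,y\ge2\sigma$.
\item[(b)] If $|g-q_\tau|\le\theta$ there for some $\tau\in\{0,1\}$, then $g$ has six zeros there with $\mathrm{Re}\,y<\sigma$.
\end{itemize}

\emph{Combining the constraints.} Define linear forms $\tau_1,\dots,\tau_J$ in $t$. The first $m$ are $t_1,\dots,t_m$. Each equation contributes $2(t_i+t_k+t_l-t_m)$. The last is $\tau_J=2t_m-2t_0$. Let $\beta_j$ be the coefficient of $t_0$ in $\tau_j$, so that only $\beta_J$ is nonzero.

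Take $\Omega=CJ^2$ for a large absolute integer $C$. Put $y_j(s)=\sigma+\Omega(s+j/s)$ and
\[
\psi_t(s)=t_0+\sum_j(\tau_j-\beta_jt_0)\frac{r(y_j)}{q_{\beta_j}(y_j)}
=:t_0+\sum_it_i\varphi_i(s).
\]
For $|y|\le R$, the equation $y_j(s)=y$ has two holomorphic solutions $s_j^\pm(y)$, within $1/2$ of $\pm\sqrt{-j}$. On either branch,
\begin{equation}
\mathrm{Re}\,y-\sigma=\Omega(1+j/|s|^2)\,\mathrm{Re}\,s,\qquad j/|s|^2\le4 .
\label{eq_real}
\end{equation}
For $k\ne j$, the identity $y_k-y_j=\Omega(k-j)/s$ gives $|y_k|\ge\Omega/(2J)-R$ on these branches. The $2J$ branches thus have disjoint images.

We have $r/q_\beta=O(|y|^{-2})$ at infinity. Hence, for $\|t\|_\infty=1$, the function $g(y)=q_{\beta_j}(y)\psi_t(s_j^\pm(y))$ is holomorphic on $|y|\le R$, and
\begin{equation}
|g-t_0q_0-\tau_jr|=O(J^3/\Omega^2)\le\theta .
\label{eq_local}
\end{equation}

\emph{The polynomials.} Let
\[
\tilde d_m=\prod_js^6q_{\beta_j}(y_j),\qquad
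\tilde d_i=\prod_js^6q_0(y_j)\quad(i<m).
\]
These have degree $D=12J$. For $i<m$ they are Hurwitz, by \eqref{eq_real}. Each $\tilde b_i=\tilde d_i\varphi_i$ is a polynomial of smaller degree. Here we use that $t_i$ does not occur in $\tau_J$ for $0<i<m$.

Substitute $s=(1-z)/(1+z)$ and multiply by $(1+z)^D$ to obtain $d_i$ and $b_i$. The form $\tau_i=t_i$ gives $\varphi_i$ poles on the branches $s_i^\pm$, and no other term cancels them. This proves the claim about poles.

\emph{Satisfiable instances.} Extend a solution by $t_0=t_m=1$. Then all $\tau_j\in\{0,1\}$. By (b), \eqref{eq_real} and \eqref{eq_local}, each branch carries six zeros of $\tilde d_m\psi_t$ with $\mathrm{Re}\,s<0$. This polynomial has degree exactly $12J$, so it is Hurwitz. Statement 1 follows.

\emph{Unsatisfiable instances.} The case $t=0$ is trivial, so let $\|t\|_\infty=1$. We claim that $(t_0,\tau_j)\in\mathcal K$ for some $j$. If $|t_0|<1/2$, take $j\le m$ with $|t_j|=1$.

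If $|t_0|\ge1/2$ and the claim fails, every $\tau_j/t_0$ is within $0.1$ of $\{0,1\}$. Round $t/t_0$ to a Boolean vector. At this vector, each form with $j>m$ is an even integer within $0.9$ of $\{0,1\}$, and so is zero. The rounded vector then solves the instance, a contradiction.

By (a), \eqref{eq_real} and \eqref{eq_local}, $\tilde d_m\psi_t$ has a zero with $\mathrm{Re}\,s\ge\sigma/(5\Omega)$ and $|s|\le2J$. Statement 2 follows from $1-|z|^2=4\,\mathrm{Re}\,s/|1+s|^2$.
\end{proof}

\subsection{The Threshold}

\begin{theorem}
\label{the_two}
Fix $1\le c<2$ and a polynomial $q$. Unless $\mathrm{P}=\mathrm{NP}$, neither of the following can be done in polynomial time under Assumption \ref{ass_two}:
\begin{enumerate}
\item compute a design such that
\[
\nu(\hat X)\le\big(2/(1-a)\big)^{q(L)}\nu(X)^c
\]
for every design $(K,X,a)$;
\item approximate $\nu_*$ within $2^{q(n)}$ for single-input plants.
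\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} Use Lemma \ref{lem_poly} and take $m$ registers of length $D+1$. With $b=(b_1,\dots,b_m)^T$, let
\[
\mathcal P=\mathrm{span}\{d_1e_1,\dots,d_me_m,\,b\}.
\]
Let $E$ be the orthogonal projector onto $\mathcal P^\perp$, so that $W=E+\epsilon^2I$.

Each $b_i/d_i$ has at least two poles. So the generators of $\mathcal P$ satisfy no nontrivial relation whose coefficients are polynomials of degree at most one. Thus $\dim\mathcal P=m+1$, and $\mathcal Q_k=0$ for $k\ge2$.

Suppose that the instance is satisfiable. Let $P$ have the columns $d_ie_i+t_ib$, so that $\det P(z)=f_t(z)$. Put $K=(P^TB)^{-1}P^TA$. Then
\[
\det(I-zF)=\det\big(I+zK(I-zA)^{-1}B\big)=\frac{f_t(z)}{f_t(0)},
\]
so $F$ is stable. Also $P^TF=0$ and $P^TE=0$. Lemma \ref{lem_gain} gives a design with
\begin{equation}
\nu(X)\lesssim\epsilon^{-1},\qquad 1-a\gtrsim1 .
\label{eq_yes}
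\end{equation}

Suppose that it is unsatisfiable, and let $X$ satisfy \eqref{eq_weak} with $a=1$. By \eqref{eq_onelayer} at $z=0$, every factor of \eqref{eq_layers} with $k\ge2$ is $\gtrsim1$.

For $k=1$, use an orthonormal basis adapted to $\mathcal P$. Let $\pi_I$ be the $m\times m$ minors of $P_1$ in this basis, and let $Z(z)$ be the evaluation matrix. The Cauchy--Binet formula gives
\[
\det P_1(z)=\sum_I\pi_I\det Z_I(z).
\]
Consider the terms whose $m$ basis vectors all lie in $\mathcal P$. Their sum is a real combination of the maximal minors of $[\mathrm{diag}(d_i)\ \ b]$, and so equals some $f_t$. It therefore vanishes at a point $z_0$ with $|z_0|\le1-\gamma$.

Let $\sum'$ run over the remaining sets $I$. By \eqref{eq_zero} at $z_0$ and the Cauchy--Schwarz inequality, $\gamma^{2n}\le n^m\sum'\pi_I^2$. Each remaining $I$ contains a vector of $\mathcal P^\perp$. Hence
\[
\det(P_1^TWP_1)\ge\epsilon^{2(m-1)}{\textstyle\sum'}\pi_I^2\gtrsim\epsilon^{2(m-1)}.
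\]
By \eqref{eq_detW}, every design satisfies
\begin{equation}
\nu(X)\gtrsim\epsilon^{-2}.
\label{eq_no}
\end{equation}

The constants in \eqref{eq_yes} and \eqref{eq_no} do not depend on $\epsilon$. Choose $\log_2(1/\epsilon)$ to be a sufficiently large polynomial in $L$. Since $c<2$, the value $\nu(\hat X)$ then decides satisfiability.

\emph{Part 2.} Take one register of length $mD+1$ and $\mathcal P=\{f_t:t\in\mathbb R^{m+1}\}$. Define $E$ as before. In the satisfiable case, the same gain formula with $P=f_t$ gives $\det X\lesssim\epsilon^2$.

In the unsatisfiable case, the projection of each $P_k$ onto $\mathcal P$ vanishes somewhere in $|z|\le1-\gamma$. By \eqref{eq_zero},
\[
P_k^TG_kP_k\ge\mathrm{dist}(P_k,\mathcal P)^2\ge\gamma^{2n}/n .
\]
So $\det X\gtrsim1$ for every design. Choose $\epsilon$ as in Part 1.
\end{proof}

For a stabilizing gain, define the \emph{excess}
\[
\mathrm{ex}(K)=\dim\sum_{t\ge0}\im F^tE-\mathrm{rank}\,E .
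\]
When $\epsilon=0$, this is the number of dimensions that the tube must occupy beyond those of the disturbance. Minimizing it is the stable dynamic cover problem.

\begin{corollary}
For controllable $(A,B)$, a stabilizing gain whose excess is at most twice the minimum can be computed in polynomial time. Attaining any ratio below two is NP-hard.
\end{corollary}
\begin{proof}
For any fixed real stabilizing $K$, the proof of Lemma \ref{lem_gain} gives designs with fixed $a$ and $\nu=O(\epsilon^{-\mathrm{ex}(K)})$. Letting $\epsilon\to0$ in Lemma \ref{lem_lower} yields $\mathrm{ex}(K)\ge\chi$. The gain of Theorem \ref{the_alg} has excess at most $2\chi$.

In Part 1 of the preceding proof, the minimal excess is at most one for satisfiable instances. By \eqref{eq_no}, it is at least two otherwise.
\end{proof}

\section{EXAMPLE}
\label{sec_ex}

\subsection{Plant}

Take $m\ge2$ registers of length two, so that $n=2m$. Let $\mathcal P$ be spanned by
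\[
p_i=\big(1-(i+1)z\big)e_i,\qquad i=1,\dots,m,
\]
and let $E$ be the orthogonal projector onto $\mathcal P^\perp$. Then $A$, $B$ and $W$ are block diagonal. We do not impose \eqref{eq_output}.

\subsection{Comparison with the Trace}

For any fixed $a$, minimizing $\tr X$ or $\tr(W^{-1}X)$ is a linear-quadratic problem with a positive definite, block diagonal state weight. Since $B$ is injective and $W\succ0$, the optimal gain is unique. The optimal gain and $X$ are therefore block diagonal.

Apply \eqref{eq_layers} and \eqref{eq_onelayer} to the $i$-th block, with $a=1$ and $z=1/(i+1)$. All ranks $\rho_k(z)$ vanish, so the determinant of this block is bounded below independently of $\epsilon$ and of the chosen rate. Trace minimization thus gives a normalized volume of order at least $\epsilon^{-n/2}$.

At any point $z$, at most one $p_i(z)$ vanishes. So the $m-1$ differences $p_i-p_m$ are independent everywhere. Lemmas \ref{lem_decouple} and \ref{lem_gain} give a design with $\nu=O(\epsilon^{-1})$. Its gain couples the otherwise independent registers.

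Here $\chi=1$, so Theorem \ref{the_alg} guarantees $\nu=O(\epsilon^{-2})$ for every $m$. The example also shows that the exponent in Lemma \ref{lem_trace} is correct within a factor two.

\section{CONCLUSION}
\label{sec_con}

The difficulty of minimizing the volume jointly with the gain is intrinsic. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time method guarantees a fixed power of the least normalized volume. For controllable plants with two-scale uncertainty and no output constraint, the best attainable exponent is exactly two, in the sense of Theorems \ref{the_alg} and \ref{the_two}. The exponent of the trace on this class can grow linearly with the state dimension.

For general plants, the gap between the exponents $c\log n$ and $n$ remains open. So does the two-scale threshold when \eqref{eq_output} is active.

\end{document}
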